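# The budget of on-line learning: a log-squared overhead over the VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** A budget algorithm keeps at most $B$ of the examples it has seen. We ask how large $B$ must be for a class of VC dimension $v$ and Littlestone dimension $d$ to be learned with the optimal order $O(d)$ of mistakes. The learner may use any prediction rule, any eviction rule, and any finite amount of side memory. For deterministic learners, in the worst case over classes, and in the range $C\ln^4 d\le v\le d^{1/8}$, the answer is $B=\Theta(v\ln^2 d)$. The main result is the lower bound. It also applies to randomized learners if the adversary can see which examples are stored. The matching upper bound holds for all $v$ and $d\ge2$, and the same budget suffices to track a target that switches $S$ times with $O((S+1)d)$ mistakes. A second lower bound covers smaller $v$. It shows that, when $d$ is doubly exponential in $v$, a deterministic learner may need $2^{\Omega(v)}$ stored examples to make $O(d)$ mistakes, although polynomially many suffice for batch sample compression.

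**Keywords** Budget algorithms · Mistake bounds · Littlestone dimension · Sample compression · Lower bounds

## 1 Introduction

Many on-line algorithms represent their hypothesis by a set of past examples, and the size of this set governs their cost. For kernel classifiers of norm at most $U$, the Forgetron of Dekel, Shalev-Shwartz, and Singer (2006) learns with a budget of order $U^2\ln U$. Cavallanti, Cesa-Bianchi, and Gentile (2007) removed the logarithm by evicting at random. They also showed that a budget of order $U^2$ is necessary, and that it is enough for tracking a moving target. Liao, Li, Liao, Hu, and Dang (2024) give a more recent algorithm in this line.

The quantity $U^2$ plays two roles in these results. It is the number of points that can be shattered with unit margin, and it is also the number of mistakes an adversary can force. For a general class of binary classifiers these are two different numbers, the VC dimension $v$ and the Littlestone dimension $d$, and $d$ can be arbitrarily larger than $v$. Storing every mistake of the Standard Optimal Algorithm (Littlestone, 1988) takes a budget of $d$. The kernel results do not say which of the two dimensions a budget really has to pay for.

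We show that it pays for the VC dimension, times a factor due to the on-line arrival of the data.

- A budget of $O(v\ln^2 d)$ suffices for every class with $d\geq 2$. A deterministic algorithm then makes $O((S+1)d)$ mistakes on a noise-free target with $S$ switches, and a randomized version also tolerates label noise (Theorem 2).
- For every constant $K$, and for $C_K\ln^4d\le v\le d^{1/8}$, there is a class on which $Kd$ mistakes require a budget of $\Omega_K(v\ln^2d)$. This holds for deterministic learners, and for randomized ones whose stored set is visible to the adversary (Theorem 3).
- For all $v\ge10$ and $d\ge24v$, there is a class on which a deterministic learner making $Kd$ mistakes needs a budget of $\Omega\big(K^{-1}v\min\{2^{v/5},\ln(d/v)\}\big)$ (Theorem 11).

The batch counterpart of our question is sample compression, which Floyd and Warmuth (1995) connected to learning in bounded space. Moran and Yehudayoff (2016) showed that $2^{O(v)}$ examples always suffice in the batch setting, and Cai et al. (2026) improved this to $O(v^2\ln^2v)$. Theorem 11 shows that no polynomial in $v$ suffices for deterministic on-line learners with $O(d)$ mistakes.

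A second related problem is summarizing a stream. Bagchi, Chaudhary, Eppstein, and Goodrich (2007) maintain $\varepsilon$-approximations with polylogarithmic overhead by repeated halving. Alon et al. (2021) show that the robustness of ordinary random sampling is governed by $d$. Cormode and Veselý (2020) prove a logarithmic lower bound for comparison-based quantile summaries. Lower bounds for summaries do not by themselves apply to learners, because a learner need not keep a representative sample. It may be able to reconstruct a discarded example from the description of a stored one. Most of our work goes into preventing this while keeping the VC dimension small.

Section 2 presents the algorithm. Section 3 proves the matching lower bound, with two lemmas deferred to the appendices. Section 4 treats small VC dimension, and Section 5 lists what remains open. Running time is not considered.

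### 1.1 Basic definitions, preliminaries and notation

Let $\mathcal H$ be a class of functions from $X$ to $\{-1,+1\}$. In trial $t$ the learner receives $x_t\in X$, predicts a label, and then receives $y_t$. The sequence is *realizable* if some $h\in\mathcal H$ has $h(x_t)=y_t$ for all $t$. The *Littlestone dimension* is the largest depth of a complete binary tree of instances in which every path, read as a labelled sequence, is realizable. It equals the optimal deterministic mistake bound without a budget (Littlestone, 1988). Throughout, $v,d\ge1$ are upper bounds on the VC and Littlestone dimensions, and $[T]=\{1,\dots,T\}$.

A *learner with budget $B$* carries two things from one trial to the next: a list of at most $B$ past labelled examples, and a *side state* from a finite set $\Sigma$. Each new list must be drawn from the old list and the current example. Apart from this, predictions and updates are arbitrary functions of the list, the side state, the data revealed in the current trial, and the trial number. A randomized learner may also read a random string at no cost. The learner may depend on $\mathcal H$, and $|\Sigma|$ may be as large as it likes. Some restriction on $\Sigma$ is needed, since an infinite side state could simply record the examples.

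A graph is *chordal* if every cycle of length at least four has a chord. We use two standard properties of finite chordal graphs (Golumbic, 1980; Gilbert, Rose, & Edenbrandt, 1984).

- **(C1)** The vertices can be ordered so that the earlier neighbours of each vertex form a clique.
- **(C2)** For any nonnegative vertex weights, there is a clique whose removal leaves components of at most half the total weight each.

## 2 The double-or-nothing algorithm

Each stored example has a weight $w_i$ and a clock $r_i$. The clocks advance only while the budget is exceeded. When a clock reaches the weight of its example, that example is either evicted or has its weight doubled. This resembles the halving used for stream summaries, except that examples of all weights age together. As a result, a single Rademacher bound pays for all weight scales at once.

Predictions use the sequential Rademacher potential of Rakhlin, Shamir, and Sridharan (2012). For a formal sum $\theta=\sum_ia_i[x_i]$ write $h(\theta)=\sum_ia_ih(x_i)$, and set

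$$\Phi_0(\theta)=\sup_{h\in\mathcal H}h(\theta),\qquad \Phi_k(\theta)=\sup_{x\in X}\frac{\Phi_{k-1}(\theta+[x])+\Phi_{k-1}(\theta-[x])}2 .$$

Let $n=256d$. Given the stored examples, let $\theta_\varepsilon=\sum_i(w_i+\varepsilon_ir_i)\,y_i[x_i]$, where the $\varepsilon_i$ are independent uniform signs. The algorithm is given in Fig. 1.

> **Algorithm:** Double-or-nothing.
> **Parameters:** budget $B$, phase length $n$.
> **Initialization:** empty storage, $j=0$.
>
> For $t=1,2,\dots$
> 1. Predict the label $y$ that maximizes $\mathbb E_\varepsilon\Phi_{n-j-1}(\theta_\varepsilon+y[x_t])$.
> 2. After a mistake, *insert* $(x_t,y_t)$ with weight $1$ and clock $0$, and set $j\leftarrow j+1$.
> 3. While $B+1$ examples are stored:
>    a) *Tick:* add $1$ to every clock.
>    b) *Flip*, in turn, each example with $r_i=w_i$: either evict it, or set $w_i\leftarrow2w_i$ and $r_i\leftarrow0$.
>
> As soon as $j=n$ or $\sum_iw_i>2n$, *restart*: empty the storage and set $j=0$.

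**Fig. 1** The double-or-nothing algorithm

In the *randomized version*, each flip is decided by a fair coin. In the *deterministic version*, it takes the outcome with the smaller value of the quantity $Z$ defined in (2) below. Step 3 terminates, because $\sum_i(w_i+r_i)$ increases with each pass until an eviction or a restart occurs. The side state has $O(B\ln(2d))$ bits.

### 2.1 Analysis

We use the classical bound (Dudley, 1978; Haussler, 1995)

$$\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^k\varepsilon_ih(x_i)\le C_0\sqrt{vk}\qquad\text{for all }x_1,\dots,x_k,\tag{1}$$

where $C_0$ is an absolute constant.

**Lemma 1.** *For all $k,\theta,\xi$ and $h\in\mathcal H$, we have $\Phi_k(\theta)\ge h(\theta)$ and $\Phi_k(\theta+\xi)\le\Phi_k(\theta)+\Phi_0(\xi)$. Moreover, $\Phi_n(0)\le n/4$.*

*Proof.* The first two claims follow by induction on $k$. Unrolling the recursion shows that $\Phi_n(0)$ is the unnormalized sequential Rademacher complexity of $\mathcal H$. This is at most $\sqrt{2nd\ln(en/d)}$ (Ben-David, Pál, & Shalev-Shwartz, 2009; Rakhlin, Sridharan, & Tewari, 2015), which is less than $n/4$ for $n=256d$. □

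**Theorem 2.** *Let $B\ge16\,C_0^2\,v\log_2^2(2048d)$. Fix a finite sequence of examples and a sequence $h_1,h_2,\ldots\in\mathcal H$ with $S$ switches. Let $D$ be the number of trials with $h_t(x_t)\ne y_t$, and let $M$ be the number of mistakes. The randomized version satisfies*

$$\mathbb E\,M\le8D+512(S+1)d .$$

*If $D=0$, the deterministic version satisfies $M\le256(S+1)d$.*

*Proof.* Put $\delta=1/(4\log_2(8n))$. The assumption on $B$ gives $C_0\sqrt{v(B+1)}\le\delta(B+1)$. Define

$$\Psi=\mathbb E_\varepsilon\Phi_{n-j}(\theta_\varepsilon),\qquad c_i=\frac{w_i}2+\delta\,(w_i\log_2w_i+r_i),\qquad Z=\Psi-\sum_ic_i+\frac j2 .\tag{2}$$

We examine the three kinds of move.

*Insertion.* The two values compared in Step 1 have average at most $\Psi$, and a mistake replaces $\Psi$ by the smaller one. The new example has $c_i=1/2$, which cancels the increase of $j/2$. So $Z$ does not increase.

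*Tick.* By Lemma 1 and (1), $\Psi$ increases by at most $C_0\sqrt{v(B+1)}$. The sum of the $c_i$ increases by $\delta(B+1)$. So $Z$ does not increase.

*Flip.* When $r_i=w_i$, the coefficient $w_i+\varepsilon_ir_i$ is $0$ or $2w_i$ with equal probability. Hence $\Psi$ is the average of its values under the two outcomes. The same is true of $c_i$, counted as $0$ after an eviction, and therefore of $Z$.

Call the period between two restarts a *phase*. Within a phase, $Z$ starts at $\Phi_n(0)\le n/4$. It is nonincreasing in the deterministic version and a supermartingale in the randomized one.

No weight ever exceeds $4n$, so $c_i\le3w_i/4$. Let $h$ be the comparison function in the first trial of the phase, and let $W^-$ be the total weight of the stored examples that $h$ mislabels. Lemma 1 gives $\Psi\ge\sum_iw_i-2W^-$, and hence

$$Z+2W^-\ge\frac14\sum_iw_i+\frac j2 .\tag{3}$$

The right-hand side is nonnegative, and it is at least $n/2$ when a restart is triggered.

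In the deterministic version with $D=0$, we have $W^-=0$ until the next switch. By (3), every completed phase then contains a switch. There are thus at most $S+1$ phases, each with at most $n$ mistakes.

In the randomized version, stop the phase when a restart is triggered, just before a switch, or at the end of the data, whichever comes first. Let $D'$ count the trials in this period that $h$ mislabels. Flips preserve $W^-$ in expectation, so at the stopping time $\mathbb E[Z+2W^-]\le n/4+2\,\mathbb ED'$, conditionally on the past. By (3), the period ends in a restart with conditional probability at most $1/2+4\,\mathbb ED'/n$. Summing over phases, their number $P$ satisfies $\mathbb EP\le S+1+\mathbb EP/2+4D/n$. Since $M\le nP$, the bound follows. □

## 3 A matching lower bound

**Theorem 3.** *For every integer $K\ge1$ there are $c_K,C_K>0$ with the following property. Let $d\ge2$ and $C_K\ln^4d\le v\le d^{1/8}$. Then there is a class of VC dimension at most $v$ and Littlestone dimension at most $d$ on which every deterministic learner with budget at most $c_Kv\ln^2d$ makes more than $Kd$ mistakes on some realizable sequence. The same bound holds in expectation for randomized learners, against an adversary who sees which trials are stored.*

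The idea is as follows. The adversary presents random labels in a constant number of epochs, each of length $\Theta(d)$. After an epoch it publishes a huge random table, one entry of which contains all future labels. Almost every instance of the epoch carries the address of that entry. A learner without a budget therefore pays for about one epoch, and this keeps the Littlestone dimension small. A learner that has lost the address pays for every epoch. Publishing the table only after the opponent has had to forget is an idea from bounded-storage cryptography (Maurer, 1992).

Two ingredients are needed. First, the adversary must decide in hindsight which instances carried the address, so as to miss all the stored ones, while keeping few options open at any moment. Second, the stored instances must not reveal the address indirectly.

### 3.1 Evading the storage

A *schedule* is a sequence $F=(F_1,\dots,F_T)$ of sets with $F_t\subseteq F_{t-1}\cup\{t\}$ and $|F_t|\le B$, where $F_0=\emptyset$. A schedule is determined by how long each index is kept, so there are at most $(T+1)^T$ of them. The next lemma is the source of the factor $\ln^2d$. It is proved in Appendix A.

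**Lemma 4.** *For every $\varphi\in(0,1)$ there is $C_\varphi$ such that the following holds whenever $T\ge C_\varphi$ and $1\le B\le T^{2/5}$. One can assign to each schedule $F$ a set $R(F)\subseteq[T]$ so that:*

*(a) $R(F)\cap F_T=\emptyset$ and $|R(F)|\ge(1-\varphi)T$;*

*(b) once $F_1,\dots,F_{t-1}$ are fixed, $R(F)\cap[t]$ takes at most $N$ values, where*

$$\ln N\le C_\varphi\left(\frac B{\ln^2T}+\ln^4T\right).$$

We apply the lemma with

$$J=64K,\qquad\varphi=1/J,\qquad T=\lfloor d^{1/3}\rfloor,\qquad B=\lfloor c_Kv\ln^2d\rfloor,$$

where $c_K\le1$ is fixed later. We also set $m=T\lfloor d/(30T)\rfloor$. A large $C_K$ forces $d$ to be large. We may therefore assume that $1\le B\le T^{2/5}$, that $d/31\le m\le d/30$, and that $J<m$.

### 3.2 A graph of addresses

We rely on the existence of finite groups without short coset cycles.

**Theorem 5 (Otto, 2012).** *For every finite set $\mathcal A$ and every $\ell\ge2$, there is a finite group $\Gamma$ generated by $\mathcal A$, in which the elements of $\mathcal A$ are distinct involutions, with the following property. Let $2\le r\le\ell$, let $\alpha_1,\dots,\alpha_r\subseteq\mathcal A$, and let $g_i\in\langle\alpha_i\rangle$ satisfy $g_1\cdots g_r=1$. Then for some $i$, with indices taken modulo $r$,*

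$$g_i\in\langle\alpha_{i-1}\cap\alpha_i\rangle\,\langle\alpha_i\cap\alpha_{i+1}\rangle .$$

The case $r=2$ says that

$$\langle\alpha\rangle\cap\langle\beta\rangle=\langle\alpha\cap\beta\rangle .\tag{4}$$

A *position* of *depth* $t\in[T]$ is a prefix $q_t(F)=(F_1,\dots,F_{t-1})$ of a schedule. Two positions are *comparable* if one is a prefix of the other. A *chain* is a set of pairwise comparable positions, possibly empty.

Fix an integer $k$, which will be chosen large in terms of the learner's side memory. Let $\mathcal A$ consist of all pairs $(\chi,i)$ with $\chi$ a chain and $i\in[k]$. Take $\Gamma$ from Theorem 5 with $\ell=2^{4d}$. For a position $q$, put

$$\alpha_q=\{(\chi,i):q\in\chi\},\qquad\Gamma_q=\langle\alpha_q\rangle .$$

The vertices of the graph $G$ are the pairs $(q,\gamma\Gamma_q)$ with $\gamma\in\Gamma$. Two distinct vertices are adjacent if their positions are comparable and their cosets intersect. Adjacent vertices have different depths, so cliques have at most $T$ vertices. Appendix B proves the following.

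**Lemma 6.** *Every set of at most $\ell$ vertices induces a chordal subgraph of $G$.*

For $R\subseteq[T]$, an *$R$-path* is a path in $G$ whose depths are strictly decreasing and all lie in $R$. Let $\mathrm{Down}(z,R)$ be the set of vertices reachable from $z$ by an $R$-path, possibly of length zero. It depends on $R$ only through $R\cap[\mathrm{depth}(z)]$.

Given a schedule $F$ and $\gamma\in\Gamma$, write $q_t=q_t(F)$ and $R=R(F)$, and define

$$u_t(F,\gamma)=(q_t,\gamma\Gamma_{q_t}),\qquad A(F,\gamma)=\mathrm{Down}\big(u_{\max R}(F,\gamma),R\big),\qquad\Delta(F)=\Big\langle\bigcup_{t\in R}\alpha_{q_t}\Big\rangle .$$

We call $u_{\max R}(F,\gamma)$ the *top* of $A(F,\gamma)$. The *address* is the coset $\gamma\Delta(F)$.

The set $A(F,\gamma)$ contains $u_t(F,\gamma)$ for every $t\in R$. By induction along an $R$-path, every vertex of $A(F,\gamma)$ has position $q_t$ for some $t\in R$, and its coset is contained in the address.

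### 3.3 The class

Divide $[Jm]$ into $J$ consecutive *epochs* of length $m$, and divide each epoch into $T$ equal *blocks*. For $a\in\{\pm1\}^{Jm}$, let $a^{\le j}$ and $a^{>j}$ be its parts up to and after epoch $j$. A *table* for epoch $j$ is a function $\Gamma\to\{\pm1\}^{(J-j)m}$.

An instance is a tuple $x=(b,u,\tau_1',\dots,\tau_{j-1}')$. Here $b$ is a string of fewer than $Jm$ signs, the index $|b|+1$ lies in block $t$ of epoch $j$, $u$ is a vertex of depth $t$, and the $\tau_i'$ are tables.

A hypothesis consists of a string $a\in\{\pm1\}^{Jm}$ and, for each epoch $j$, a schedule $F^j$, an element $\gamma_j\in\Gamma$, and a table $\tau_j$. These must satisfy

$$\tau_j(\gamma)=a^{>j}\qquad\text{for all }\gamma\in\gamma_j\Delta(F^j).\tag{5}$$

With respect to this hypothesis, the instance $x$ is called

- *keyed* if $u\in A(F^j,\gamma_j)$;
- *free* if $u$ has position $q_t(F^j)$ and $t\notin R(F^j)$;
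- *valid* if it is keyed or free, $b$ is a prefix of $a$, and $\tau_i'=\tau_i$ for all $i<j$.

The hypothesis gives the label $a_{|b|+1}$ to a valid instance and $-1$ to any other instance. Let $\mathcal H_k$ be the resulting finite class.

### 3.4 Analysis

The first two lemmas bound the dimensions of $\mathcal H_k$ independently of $k$.

**Lemma 7.** *If $s\le d$ instances of one epoch are shattered by $\mathcal H_k$, then $s\le C_1\ln(TN)$ for an absolute constant $C_1$.*

*Proof.* Choose one hypothesis for each of the $2^s$ labellings, and drop the epoch index. An instance is labelled $+1$ exactly when three conditions hold: $b$ followed by $+1$ is a prefix of $a$, the tables match, and the instance is free or keyed. We count the subsets of the $s$ instances that each condition can select.

The prefix condition selects at most $s+1$ subsets, since a nonempty one is determined by a member with the longest string. The table condition also selects at most $s+1$ subsets.

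The free instances are determined by two items. The first is the deepest of the $s$ positions that is a prefix of $F$, if there is one, say of depth $t$. The second is $R(F)\cap[t]$. By Lemma 4(b), this gives at most $sN+1$ subsets.

For the keyed instances, let $V$ contain the vertices of the $s$ instances and the tops of the chosen hypotheses. For each chosen hypothesis and each instance keyed for it, add to $V$ one $R(F)$-path witnessing this. Then $|V|\le\ell$, so $G[V]$ is chordal. By (C2), there is a clique $Q$ such that each component of $G[V]-Q$ carries at most $s/2$ of the instances.

Fix a chosen hypothesis, and write $A=A(F,\gamma)$ and $R=R(F)$. Let $V_0$ be the component containing its top, with $V_0=\emptyset$ if the top lies in $Q$. There are at most $(s+1)2^{s/2}$ possibilities for the set of instances carried by $V_0$ together with its keyed subset.

Now take an instance vertex $u\notin V_0$. If $u\in A$, its witnessing path meets $Q$ at some $z'\in A$. Let $z$ be the deepest vertex of $Q\cap A$. Either $z=z'$, or the edge from $z$ to $z'$ is an $R$-path. In both cases $u\in\mathrm{Down}(z,R)$. Conversely, $\mathrm{Down}(z,R)\subseteq A$. So the keyed instances outside $V_0$ are determined by $z$ and $R\cap[\mathrm{depth}(z)]$, and there are none if $Q\cap A=\emptyset$. The position of $z$ is a prefix of $F$, so Lemma 4(b) leaves at most $TN+1$ possibilities.

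Multiplying the counts gives

$$2^s\le(s+1)^3(sN+1)(TN+1)\,2^{s/2},$$

which implies the claim. □

**Lemma 8.** *For $d$ large in terms of $K$, the Littlestone dimension of $\mathcal H_k$ is less than $d$.*

*Proof.* Suppose a tree of depth $d$ is shattered, and choose a hypothesis for each path. We encode each path using fewer than $2^d$ codewords in total, which is a contradiction. The decoder knows the tree and walks down it, so at each node it needs only the label of the current instance.

Let $V$ contain all vertices occurring in the tree, all tops of the chosen hypotheses, and witnessing paths for all keyed instances, as in Lemma 7. Again $|V|\le\ell$. Fix an order of $G[V]$ as in (C1). Each vertex has at most $T-1$ earlier neighbours. For $u\in V$, let $\mathcal L(u)$ be the set of vertices reachable from $u$ in at most $T-1$ steps, each step going to an earlier neighbour. Then $|\mathcal L(u)|\le T^T$.

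The codeword of a path has three parts.

*Part 1: the schedules.* We give $F^1,\dots,F^J$. There are at most $(T+1)^{TJ}$ possibilities. The decoder can now recognize free instances.

*Part 2: the keyed instances.* Fix an epoch with set $R$ and top $z_1$. In this part, $R$-paths are taken inside $G[V]$, which does not change which instances of the tree are keyed.

Given $z_i$, consider its earlier neighbours whose depth lies in $R$ and is smaller than that of $z_i$. Let $z_{i+1}$ be the deepest of them, and stop if there is none. This produces at most $T$ vertices, and the sets $A_i=\mathrm{Down}(z_i,R)$ satisfy $A_1\supseteq A_2\supseteq\cdots$.

Let $u\in A_1$, and let $i(u)$ be the largest $i$ with $u\in A_i$. We claim that $z_{i(u)}\in\mathcal L(u)$. Put $i=i(u)$ and take a shortest $R$-path from $z_i$ to $u$. If its first step went to an earlier vertex $z'$, then by (C1) $z'$ would equal $z_{i+1}$ or be a neighbour of $z_{i+1}$ of smaller depth. This would give $u\in A_{i+1}$, so the first step goes to a later vertex. No interior vertex has both of its path neighbours earlier than itself, since they would be adjacent and the path could be shortened. Hence every step goes to a later vertex, and reversing the path proves the claim.

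The decoder maintains a subset of $A_1$, initially empty. Whenever the current instance is keyed and its vertex $u$ is outside this subset, the codeword names the trial and the element $z_{i(u)}$ of $\mathcal L(u)$. The decoder then replaces its subset by $A_{i(u)}$. This happens at most $T$ times per epoch, so there are at most $(dT^T+1)^{TJ}$ possibilities. The decoder can now recognize keyed instances.

*Part 3: the labels.* Call a trial a *record* if its instance is valid and has a longer string $b$ than all earlier valid instances on the path. The *turning point* is the first record, if any, whose epoch is later than that of some earlier keyed record.

The codeword lists all records up to and including the turning point, with their labels. If there is no turning point, it lists all records. This determines every label in that period. Indeed, a non-record with no preceding record, or with a longer string than the last record, is invalid. For any other non-record, both validity and label can be read from the last record and its label.

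Records have distinct lengths. At most $J\varphi m=m$ of them are free. The keyed records before the turning point all belong to one epoch, so there are at most $m$ of them.

At the turning point the decoder learns all of $a$. Suppose the earlier keyed record belongs to epoch $j$ and has vertex $u$. The turning point contains $a^{\le j}$ and $\tau_j$. By (5), evaluating $\tau_j$ on the coset of $u$ gives $a^{>j}$.

From then on only tables remain unknown. It suffices to list each record that belongs to a later epoch than all previous records, and there are at most $J$ of these.

Part 3 thus lists at most $2m+1+J\le3m\le d/10$ trials with their labels. The number of possibilities is at most $(20e)^{d/10}<2^{0.6d}$. Parts 1 and 2 contribute a factor $2^{O(JT^2\ln d)}=2^{o(d)}$. The total is less than $2^d$ for large $d$. □

**Lemma 9.** *For every finite $\Sigma$ there are an integer $k$ and an adversary for $\mathcal H_k$ with the following properties. The adversary sees only which trials are stored, always produces a realizable sequence, and forces at least $Jm/2-1$ expected mistakes on every learner with budget $B$ and side states in $\Sigma$.*

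*Proof.* The adversary draws $a$ and $\gamma_1,\dots,\gamma_J$ independently and uniformly, and uses $a$ as the label sequence.

Let $F^j_t$ be the set of blocks of epoch $j$ from which some example is stored at the end of block $t$ of that epoch. Then $F^j$ is a schedule. Each instance in block $t$ of epoch $j$ consists of the labels so far, the vertex $u_t(F^j,\gamma_j)$, and the tables $\tau_1,\dots,\tau_{j-1}$. This vertex depends on $F^j$ only through $F^j_1,\dots,F^j_{t-1}$, which are already known.

After epoch $j$ the adversary draws $\tau_j$. It is constant on the left cosets of $\Delta(F^j)$. It equals $a^{>j}$ on $\gamma_j\Delta(F^j)$, and takes independent uniform values on the other cosets. These data define a hypothesis for which every presented instance is valid, so the sequence is realizable.

Fix the learner's random string. Let $\kappa_j$ consist of $F^j$, the list of indices of the stored trials, and the side state, all taken at the end of epoch $j$. It has at most

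$$P=(T+1)^T(Jm+1)^B|\Sigma|$$

values, and $P$ does not depend on $k$. Let $Y_j$ consist of $\kappa_j$ and the vertices $u_t(F^j,\gamma_j)$ for $t\in F^j_T$. The learner's entire state after epoch $j$ is a function of $Y_1,\dots,Y_j$, $\tau_1,\dots,\tau_{j-1}$ and $a^{\le j}$.

We first show that $Y_j$ says little about the address. Condition on $a$ and on all $Y_i,\tau_i$ with $i<j$. Then $\gamma=\gamma_j$ is uniform, and $Y_j$ is a function of it.

Fix a possible value $\kappa$ of $\kappa_j$. It determines a schedule $F$, the group $\Delta=\Delta(F)$, and the chain $\chi=\{q_t(F):t\in F_T\}$. Let $\Theta$ be the subgroup generated by $(\chi,1),\dots,(\chi,k)$. Then $|\Theta|\ge k$, and $\Theta\subseteq\Gamma_q$ for all $q\in\chi$. Since $R(F)\cap F_T=\emptyset$, the generating sets of $\Theta$ and $\Delta$ are disjoint. By (4), $\Theta\cap\Delta=\{1\}$.

For a tuple $\mathbf u$ of vertices at the positions in $\chi$, let $X_{\mathbf u}$ be the set of $\gamma$ lying in all of their cosets. These sets partition $\Gamma$, and each is a union of left cosets of $\Theta$. A left coset of $\Theta$ meets a left coset $\omega$ of $\Delta$ in at most one element. Therefore

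$$\mathbb P\big(Y_j=(\kappa,\mathbf u),\ \gamma\in\omega\big)\le\mathbb P(\gamma\in X_{\mathbf u}\cap\omega)\le\mathbb P(\gamma\in X_{\mathbf u})/k .$$

Let $\pi$ be the conditional distribution of the address given $Y_j$. Maximizing over $\omega$ and summing over $\mathbf u$ and $\kappa$ gives

$$\mathbb E\max_\omega\pi(\omega)\le P/k .\tag{6}$$

Next compare $\tau_j$ with an *ideal* table, which has independent uniform values on all left cosets of $\Delta$. Given $Y_j$, the density of the real table with respect to the ideal one is

$$2^{(J-j)m}\sum_\omega\pi(\omega)\,\mathbf 1[\tau(\omega)=a^{>j}].$$

Under the ideal law this has mean $1$ and variance at most $2^{Jm}\max_\omega\pi(\omega)$. By (6) and Jensen's inequality, the real and ideal conditional laws of $(Y_j,\tau_j)$ are within total variation distance $\epsilon=\sqrt{2^{Jm}P/k}$. Adding these errors over epochs, the real and ideal laws of $(a,Y_1,\tau_1,\dots,Y_j,\tau_j)$ are within $j\epsilon$.

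The number of mistakes in epoch $j+1$ is a function of this tuple and of the independent element $\gamma_{j+1}$. When all tables are ideal, each label is independent of everything the learner has seen before predicting it. The expected number of mistakes per epoch is then exactly $m/2$. In the real process the expected total is therefore at least $Jm/2-J^2m\epsilon$. Choose $k$ so that $J^2m\epsilon\le1$. □

*Proof of Theorem 3.* Place the classes $\mathcal H_k$, $k\ge1$, on disjoint domains. Extend each hypothesis by $-1$ outside its own domain, and let $\mathcal H$ be the union.

A learner without a budget can predict $-1$ until its first mistake, which reveals $k$. By Lemma 8, $\mathcal H$ therefore has Littlestone dimension at most $d$.

A shattered set lies in the domain of a single $\mathcal H_k$. If it has $v+1$ elements, then at least $(v+1)/J$ of them belong to one epoch. Lemmas 7 and 4 then give

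$$v+1\le JC_1\ln(TN)\le C'\,(c_Kv+\ln^4d),$$

where $C'\ge1$ depends only on $K$. This is impossible if $c_K=1/(2C')$ and $C_K\ge2C'$. So the VC dimension is at most $v$.

Finally, Lemma 9 forces at least $Jm/2-1\ge32Kd/31-1>Kd$ expected mistakes. For a deterministic learner, some outcome of the adversary's randomness attains at least the expectation. □

Theorems 2 and 3 together determine the budget.

**Corollary 10.** *Fix an integer $K\ge256$. Let $B^*(v,d)$ be the smallest budget with which every class of VC dimension at most $v$ and Littlestone dimension at most $d$ can be learned deterministically with at most $Kd$ mistakes. For $d\ge2$ and $C_K\ln^4d\le v\le d^{1/8}$,*

$$B^*(v,d)=\Theta_K(v\ln^2d).$$

In this range tracking comes at no extra cost in the order of the budget. The lower bound uses a fixed, noise-free target, while the upper bound handles any number of switches.

## 4 Small VC dimension

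Theorem 3 requires $v$ to be at least polylogarithmic in $d$. A simpler construction reaches much smaller $v$, at the price of one logarithm. It forces the learner to devote part of its storage to each of many time scales.

**Theorem 11.** *There is an absolute constant $c_0>0$ such that the following holds for all $v\ge10$ and $d\ge24v$. There is a class of VC dimension at most $v$ and Littlestone dimension at most $d$ for which every deterministic learner with mistake bound $Kd$, $K\ge1$, has budget*

$$B\ge\frac{c_0}K\,v\,\min\{2^{v/5},\ln(d/v)\}.$$

*Proof.* Put $p=\lfloor v/5\rfloor$, $D=\lfloor d/6\rfloor$, and $I=\min\{2^p,\lfloor\log_2(D/(2p))\rfloor\}$.

*The class.* A hypothesis has a *type* $j\in[I]$ and $p$ strings $a_0,\dots,a_{p-1}$ over $\mathbb N$, of total length at most $D$. An instance specifies, for each type $j$, a *colour* $i_j\in\{0,\dots,p-1\}$ and a nonempty string $b_j$. A hypothesis of type $j$ labels it $+1$ exactly when $b_j$ is a prefix of $a_{i_j}$.

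One type cannot shatter two instances of the same colour, so it has VC dimension at most $p$. By Sauer's lemma, $5p$ instances receive at most $I(5e)^p\le(10e)^p<2^{5p}$ labellings. Hence the VC dimension is at most $v$.

If the type is known, predicting $+1$ only when earlier positive examples imply it costs at most $D$ mistakes. Weighted Majority over the types (Littlestone & Warmuth, 1994) then makes at most $2.41(D+\log_2I)\le d$ mistakes. Hence the Littlestone dimension is at most $d$.

*The sequence.* Let $n$ be any integer with $4nB\le D(p-1)I$. Draw a secret string $a_{j,i}$ of length $n$ for each type and colour, with independent uniform symbols from a large finite alphabet.

In trial $t$, type $j$ gets colour $i_j(t)=\lfloor(t-1)/2^j\rfloor\bmod p$. Its length $\ell_j(t)$ is one more than the largest $\ell_j(s)$ among the stored trials $s$ with $i_j(s)=i_j(t)$, and is $1$ if there is none. The *true instance* uses, for each $j$, the prefix of $a_{j,i_j(t)}$ of length $\ell_j(t)$.

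We also form $n_t$ *decoys*, each by replacing the last symbol of every string of the true instance with a fresh uniform symbol. If the learner would predict $-1$ on the true instance, the adversary presents it with label $+1$. Otherwise it presents, with label $-1$, a decoy on which the learner would predict $+1$. It fails if there is no such decoy.

A *transcript* before trial $t$ records which candidate was presented in each earlier trial, all earlier lists of stored indices, and the current side state. The number $P_t$ of transcripts depends neither on $n_t$ nor on the alphabet. For a fixed transcript, the learner's state is a function of symbols other than the last symbols of the $n_t+1$ current candidates. By symmetry, the probability that this state predicts $+1$ on the true instance and on no decoy is at most $1/(n_t+1)$.

Choose $n_t\ge3nP_t$ successively for $t=1,\dots,n$. A union bound over transcripts and trials shows that the adversary fails with probability at most $1/3$. For a large alphabet, all drawn symbols are distinct with probability at least $2/3$. Fix an outcome with no failure and with distinct symbols. The learner errs in all $n$ trials.

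*Realizability.* Let $\lambda_s$ be the number of trials at whose end example $s$ is stored, so that $\sum_s\lambda_s\le nB$. Let $N_j$ be the number of $s$ with $\lambda_s>(p-1)2^j$. Summing a geometric series for each $s$ gives

$$\sum_j2^jN_j\le\frac{2nB}{p-1}.$$

So some type $j$ has $2^jN_j\le2nB/((p-1)I)\le D/2$.

The value $\ell_j(t)$ is the length of a sequence of trials of one colour, each still stored when the next begins. A colour occurs in runs of $2^j$ trials, separated by $(p-1)2^j$ other trials. Passing from one run to a later one therefore uses an example counted in $N_j$. It follows that the largest lengths of the $p$ colours sum to at most $2^j(p+N_j)\le D$. Truncating the strings $a_{j,i}$ to these lengths gives a hypothesis of type $j$ that is consistent with the whole sequence.

Thus $n=\lfloor Kd\rfloor+1$ must violate $4nB\le D(p-1)I$. This gives $B\ge D(p-1)I/(8Kd)$, and the theorem follows. □

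Taking $\ln(d/v)\ge2^{v/5}$ gives the exponential lower bound stated in the abstract.

## 5 Conclusions and open problems

For $C\ln^4d\le v\le d^{1/8}$, the worst-case budget for deterministic learning with $O(d)$ mistakes is $\Theta(v\ln^2d)$. No choice of prediction rule, eviction rule or finite side memory improves this order.

Several questions remain. For $v$ between $\ln\ln d$ and $\ln^4d$, our bounds differ by a factor of order $\ln d$. For constant $v$, we do not know whether $O(d)$ mistakes are possible with a budget independent of $d$; Theorem 11 shows only that such a budget would have to be exponential in $v$. Our adversaries react to the learner's evictions, so a randomized learner might need less against a sequence fixed in advance. Finally, the class of Section 3 is enormous, and it would be interesting to know whether a natural geometric class needs the same overhead.

## Appendix A: Proof of Lemma 4

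Put $L=\ln T$ and $\eta=\varphi/100$. Asymptotic notation refers to $T\to\infty$ with $\varphi$ fixed. We describe a random experiment that produces a suitable set for any fixed schedule with probability at least $1/2$. We then repeat it to cover all schedules, as in Newman (1991).

Let $\lambda_i$ be the number of $t$ with $i\in F_t$, so that $\sum_i\lambda_i\le BT$. For $i\le t$ put

$$\lambda_i(t)=\min\{\lambda_i,\,t-i+1\},\qquad D_i(t)=\ln\max\Big\{1,\frac{\lambda_i}{t-i+1}\Big\},\qquad U(t)=\sum_{i\le t}D_i(t)^2 .$$

The value $\lambda_i(t)$ is determined by $F_1,\dots,F_t$. We have $0\le D_i(t)\le L$, and $D_i(t)$ is nonincreasing in $t$. Since $\int_0^\lambda\ln^2(\lambda/x)\,dx=2\lambda$,

$$\sum_tU(t)\le2BT.\tag{7}$$

**Step 1: discarding the times with large $U$.** Form $\Omega\subseteq[T]$ by including each index independently with probability $\beta=\min\{1,L^3/B\}$. Define

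$$\widetilde U(t)=\frac1\beta\sum_{i\in\Omega,\ i\le t}D_i(t)^2,\qquad H=\{t:\widetilde U(t)>B/\eta\}\cup\{t:t>T-T^{3/4}\}.$$

With probability at least $0.9-o(1)$, the following all hold:

(i) $|H|\le20\eta T$;

(ii) $U(t)\le2B/\eta$ for every $t\notin H$;

(iii) $|\Omega\cap F_t|\le2L^3$ for every $t$.

Property (i) follows from Markov's inequality, since (7) gives $\mathbb E|H|\le2\eta T+o(T)$. Properties (ii) and (iii) are immediate if $\beta=1$, so let $\beta<1$. If $U(t)>2B/\eta$, then $\beta\widetilde U(t)/L^2$ is a sum of independent variables in $[0,1]$ with mean at least $2L/\eta$. By the Chernoff bound, it is at most half its mean with probability at most $e^{-L/(4\eta)}\le T^{-2}$. Similarly, (iii) fails at a given $t$ with probability at most $e^{-L^3/3}$. A union bound over $t$ completes the argument.

Assume (i)–(iii) until Step 4. For any $t$, let $t'$ be the last element of $[t]\setminus H$. Monotonicity of $D_i$ and (ii) give

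$$\sum_{i\in[t]\setminus H}D_i(t)^2\le U(t')\le2B/\eta .\tag{8}$$

If there is no such $t'$, the sum is empty and the bound holds trivially.

**Step 2: a slowly changing product measure.** Let $\sigma(x)$ be $4(\ln x)/L-2$ clipped to $[0,1]$, with $\sigma(0)=0$. Thus $\sigma(x)=0$ for $x\le T^{1/2}$ and $\sigma(x)=1$ for $x\ge T^{3/4}$. For $i\le t$ let

$$p_i(t)=\begin{cases}(1-\eta)\big(1-\sigma(\lambda_i(t))\big)^2&\text{if }i\notin H,\\0&\text{if }i\in H.\end{cases}$$

Let $P_t$ be the law of a random subset of $[t]$ that contains each $i$ independently with probability $p_i(t)$. It is determined by $F_1,\dots,F_t$ and $H\cap[t]$. The $p_i(t)$ are less than $1$ and nonincreasing in $t$. So if $P_t(A)>0$, then $P_{t-1}(A\cap[t-1])>0$.

Let $R$ be drawn from $P_T$. Every $i\in F_T$ either lies in $H$ or has $\lambda_i\ge T^{3/4}$, so $R\cap F_T=\emptyset$ almost surely. At most $B\sqrt T=o(T)$ indices have $\lambda_i>\sqrt T$. Hence

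$$\mathbb E\,(T-|R|)\le|H|+B\sqrt T+\eta T\le22\eta T,$$

and $|R|\ge(1-\varphi)T$ with probability at least $3/4$.

For $A$ in the support of $P_t$, define $\rho_t(A)=P_T(R\cap[t]=A)/P_t(A)$. By independence,

$$\mathbb E\,\rho_t(R\cap[t])=\prod_{i\le t:\ p_i(t)>0}\left(1+\frac{(p_i(t)-p_i(T))^2}{p_i(t)(1-p_i(t))}\right).$$

Write $\sigma_1=\sigma(\lambda_i(t))$ and $\sigma_2=\sigma(\lambda_i)$. Then $0\le\sigma_2-\sigma_1\le4D_i(t)/L$, and

$$0\le p_i(t)-p_i(T)\le2(1-\eta)(1-\sigma_1)(\sigma_2-\sigma_1).$$

Since $1-p_i(t)\ge\eta$, the fraction in the product is at most $64D_i(t)^2/(\eta L^2)$. By (8),

$$\mathbb E\,\rho_t(R\cap[t])\le\exp\left(\frac{128B}{\eta^2L^2}\right).$$

Let $\Lambda$ be $4T$ times the right-hand side. Call a set $R$ in the support of $P_T$ *good* if $|R|\ge(1-\varphi)T$ and $\rho_t(R\cap[t])\le\Lambda$ for all $t$. By Markov's inequality, $P_T(\text{good})\ge1/2$. Every good set satisfies part (a) of the lemma.

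**Step 3: a small population of candidates.** We run a branching process whose particles at time $t$ are labelled by subsets of $[t]$. At time $0$ there is a Poisson number of particles, with mean $N_0=40T\Lambda$, all labelled $\emptyset$.

Consider a particle labelled $A$ at time $t-1$. Independently for each $A'\in\{A,A\cup\{t\}\}$, it has a Poisson number of children labelled $A'$, with mean $P_t(A')/P_{t-1}(A)$. By induction, the expected number of particles labelled $A$ at time $t$ is $N_0P_t(A)$. So with probability at least $0.9$, no generation has more than $10(T+1)N_0$ particles.

Let $Y$ be the number of particles at time $T$ with good labels. Then $\mathbb EY\ge N_0/2$. Let $\mu_t(A)$ be the expected number of such particles descending from one particle labelled $A$ at time $t$. We have $\mu_t(A)\le\rho_t(A)$, and $\mu_t(A)=0$ if $\rho_t(A)>\Lambda$. Thus

$$\mu_t(A)\le\Lambda,\qquad\sum_AN_0P_t(A)\mu_t(A)=\mathbb EY .$$

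Count ordered pairs of distinct good final particles according to their last common ancestor. Because offspring numbers are Poisson, a particle labelled $A$ at time $t<T$ contributes $\mu_t(A)^2$ pairs in expectation. Pairs with no common ancestor contribute $(\mathbb EY)^2$. Therefore $\operatorname{Var}Y\le(1+T\Lambda)\,\mathbb EY$, and Chebyshev's inequality gives

$$\mathbb P(Y=0)\le\frac{2(1+T\Lambda)}{N_0}\le0.1 .$$

**Step 4: all schedules at once.** Generation $t$ is produced using only $F_1,\dots,F_t$ and $H\cap[t]$. We can therefore define the process simultaneously along the tree of all possible values of these data, so that equal data up to time $t$ give equal generations up to time $t$. An *experiment* consists of $\Omega$ and an independent copy of this tree-indexed process.

An experiment *succeeds* for $F$ if (i)–(iii) hold, no generation exceeds $10(T+1)N_0$ particles, and $Y>0$. For each $F$ this has probability at least $0.7-o(1)\ge1/2$. There are at most $(T+1)^T<2^{T^2}$ schedules. Hence we can fix outcomes of $T^2$ independent experiments so that every schedule succeeds in at least one. Let $R(F)$ be the label of a good final particle in an experiment that succeeds for $F$.

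It remains to check (b). Fix $F_1,\dots,F_t$ and one experiment. The value $\lambda_i$ is known for every $i\le t$ outside $F_t$. So $H\cap[t]$ is determined by the values $\lambda_i$ with $i\in\Omega\cap F_t$. If the experiment succeeds, (iii) leaves at most $(T+1)^{2L^3}$ possibilities for $H\cap[t]$. For each of them, $R(F)\cap[t]$ is one of at most $10(T+1)N_0$ labels in generation $t$.

Applying this count at time $t-1$, and allowing both choices for the element $t$, proves (b) with

$$N=2\,T^2\,(T+1)^{2L^3}\cdot10(T+1)N_0 .$$

This gives $\ln N=O\big(B/(\varphi^2L^2)+L^4\big)$. □

## Appendix B: Proof of Lemma 6

We begin with two observations.

First, if $q$ and $q'$ are incomparable, then $\alpha_q\cap\alpha_{q'}=\emptyset$. By (4), a coset of $\Gamma_q$ and a coset of $\Gamma_{q'}$ then share at most one element.

Second, let $u_1,\dots,u_r$, with $3\le r\le\ell$, be a cyclic sequence of vertices in which consecutive cosets intersect. Then some three consecutive cosets have a common element. To see this, let $q_i$ be the position of $u_i$, and choose $\gamma_i$ in the cosets of both $u_{i-1}$ and $u_i$. The elements $g_i=\gamma_i^{-1}\gamma_{i+1}\in\Gamma_{q_i}$ have product $1$. By Theorem 5, some $g_i$ equals $g'g''$ with $g'\in\Gamma_{q_{i-1}}\cap\Gamma_{q_i}$ and $g''\in\Gamma_{q_i}\cap\Gamma_{q_{i+1}}$. The element $\gamma_ig'=\gamma_{i+1}(g'')^{-1}$ lies in all three cosets.

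Now suppose that $G$ has a chordless cycle of length between $4$ and $\ell$. We mark some of its vertices as *corners*, initially all of them. For each arc between consecutive corners, endpoints included, we maintain two properties:

- the cosets on the arc have a common element;
- if the arc has an interior vertex, then its endpoints have incomparable positions.

By the first observation, any element common to the cosets of the two endpoints then lies in every coset on the arc.

While there are at least four corners, the second observation gives three consecutive corners whose cosets share an element $\gamma$. This element lies in every coset on the two arcs between them. The two outer corners have intersecting cosets and are not consecutive on the cycle. Since there is no chord, their positions are incomparable. Unmarking the middle corner therefore preserves both properties.

When three corners remain, the second observation gives an element common to their cosets, and hence to all cosets on the cycle. Take a vertex of the cycle of maximum depth. The positions of its two neighbours are prefixes of its own position, so they are comparable. Their cosets intersect, so they are adjacent. This is a chord, a contradiction. □
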